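# An Arithmetic Criterion for Transferring Cell Load Statistics Between Poisson Traffic Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that switches base stations ON and OFF needs the probability that a cell stays below its load threshold at today's arrival rate, whereas its history was recorded at other rates. This paper asks which rates can be learnt from which. We assume Poisson traffic with a fixed unknown spatial profile, known rate ratios, independent slots, and per-call loads within a factor $R>1$ of each other. The history consists of $H$ aggregate loads at each of finitely many source rates, and errors are worst-case over the profile and the threshold.

We give a Diophantine condition on the rates that is necessary and sufficient for the error to decay as a power of $H$. For commensurable source rates, it holds exactly when the target is a multiple of their greatest common divisor. For every other target of such sources, however close to a source, the minimax error is
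$$\exp\Big(-\sqrt{\tfrac12\ln q\,\ln H}\Big),\qquad q=\frac{\sqrt R+1}{\sqrt R-1},$$
up to powers of $\ln H$. In contrast, power-law decay holds for every target if two source rates have an irrational, non-Liouville ratio, or if the number of calls is logged with each load.

**Keywords:** Green cellular networks, transfer learning, compound Poisson traffic, minimax estimation, aliasing.

## 1 Introduction

Cellular networks save energy by putting base stations (BS) to sleep when traffic is light. Modi, Mary and Moy [1] treat each ON/OFF configuration as an arm of a bandit, whose state records whether the load and rate constraints are met. Their transfer policy, TLEEM-UCB, pools today's observations with those of an earlier period. In their experiments, pooling helps when the source and target arrival rates agree, and hurts when the target rate is forty times the source rate.

This suggests that the value of a history depends on how close its rate is to the target. However, a history can be converted before it is used. Under Poisson traffic, the sum of forty independent source loads has exactly the law of one load at forty times the rate. No such recipe is apparent for a ratio of $1/2$ or $1.01$. We therefore ask: *given loads recorded at some arrival rates, at which other rates can the feasibility of a configuration be predicted, and how accurately?* In the worst case, the answer is decided by the arithmetic of the rates.

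### 1.1 Related Work

Transfer for BS switching was studied with actor-critic methods in [2] and with bandits in [1], and bandit-based sleep control remains an active subject [3]. General analyses of bandits with history assume identical source and target laws [4] or a bound on their discrepancy [5]. They do not use the relation between loads at different Poisson intensities.

The closest statistical problem is decompounding, the recovery of a jump measure from compound Poisson samples. It was introduced in [6]; later results include [7, 8, 9]. These works concern fixed or bounded intensity. The basic difficulty is that the characteristic function can be as small as $e^{-2\lambda}$ at intensity $\lambda$. Inference across observation scales is studied in [10]. Duval [11] used moment matching to show that the jump measure can become impossible to estimate when the intensity grows. That leaves open the prediction of the aggregate at another rate, uniformly over intensities, which is the problem treated here.

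Two further ideas are borrowed. The obstruction we find is a form of aliasing, as for Markov chains with a common skeleton [12], and irregular sampling is a classical remedy for aliasing [13]. Chebyshev extrapolation to zero, used for both an upper and a lower bound, follows the approach of [14] to estimating unseen species.

### 1.2 Contributions

All results concern the worst-case error under Condition 1 below: independent slots, a common profile, known traffic levels and bounded per-call loads.

- We characterize, for arbitrary real source and target levels, when the error decays as a power of the history length (Theorem 1).
- We prove an upper bound valid for all levels, with no restriction on the mean number of calls and no smoothness of the profile. A matching lower bound, including the constant in the exponent, holds for commensurable sources whenever the criterion fails (Theorem 2).
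- We show that logging the number of calls gives power-law decay for every target (Theorem 3).

### 1.3 Paper Structure

Section 2 sets up the model. Section 3 gives the transfer rule and states the theorems. Section 4 draws the consequences for BS switching, and Section 5 concludes. Complete proofs are in Appendices A to C.

## 2 Methods and Problem Formulation

The main notation is collected in Table 1.

**Table 1.** Main symbols.

| Symbol | Meaning |
|---|---|
| $c_1=1,c_2,\dots,c_J$ and $c$ | source levels and target level |
| $H$ and $n$ | slots per source level, and slots at the target level |
| $\nu$ | unknown intensity measure of per-call loads on $[1,R]$ |
| $F_\theta$ | law of the cell load at level $\theta$ |
| $q$ | $(\sqrt R+1)/(\sqrt R-1)$ |
| $\varepsilon_H$ | $\exp\big(-\sqrt{\frac12\ln q\ln H}\big)$ |
| $\lVert y\rVert_{\mathbb Z}$ | distance from $y$ to the nearest integer |

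### 2.1 Network Model

#### 2.1.1 Traffic Profile

In each slot, the active mobile stations form a Poisson point process. Its intensity is a known *level* $\theta>0$ times an unknown finite measure, the *profile*, which may have atoms. Each mobile is served by its nearest active BS. We fix a configuration that meets the minimum rate constraint wherever there is traffic, and one of its cells.

#### 2.1.2 System Load

As in [1], a call at $x$ adds a load proportional to $1/(h(x)\Theta(x))$, where $1/h$ is the mean file size and $\Theta$ is the service rate. The minimum rate constraint bounds $\Theta$ below, and self-interference bounds it above. When $h$ is also bounded above and below, we can choose the unit of load so that every call contributes between $1$ and $R$.

Let $\nu$ be the image of the cell's profile under the per-call load. The cell load at level $\theta$ has the compound Poisson law $F_\theta$ with characteristic function
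$$\widehat F_\theta(t)=e^{\theta\psi(t)},\qquad \psi(t)=\int(e^{itx}-1)\,\nu(dx).$$
The cell is feasible with probability $F_\theta([0,z])$, where $z$ is the load threshold in the chosen unit.

Different cells are independent, so the probability that the configuration is feasible is the product of these quantities. Our upper bounds therefore extend to a configuration after multiplication by its number of cells.

### 2.2 Problem Formulation

**Condition 1.** *The ratio $R>1$ and the positive levels $c_1=1,c_2,\dots,c_J,c$ are fixed and known. The measure $\nu$ is an arbitrary finite measure on $[1,R]$. The controller observes $H$ loads at each level $c_j$ and $n\ge0$ loads at level $c$, all independent.*

The minimax error is
$$\mathcal R(H,n)=\sup_{z>0}\ \inf_{\hat p}\ \sup_\nu\ \mathbb E\,\big|\hat p-F_c([0,z])\big|,\qquad \mathcal R(H)=\mathcal R(H,0).$$
We say that *transfer is polynomial* if $\mathcal R(H)=O(H^{-\kappa})$ for some $\kappa>0$. Throughout, the positive constants $C$ and $\kappa$, and all implied constants, depend only on $R$ and the levels.

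## 3 Transfer Between Traffic Levels

### 3.1 Transfer Rule

For measures $F,G$ on the line, let
$$d(F,G)=\sup_{I\text{ interval}}\big|\sqrt{F(I)}-\sqrt{G(I)}\big|.$$
Write $G_\theta$ and $\psi'$ for the law and exponent associated with a second finite measure $\nu'$ on $[1,R]$. Put $\delta=C_0\sqrt{\ln H/H}$, with $C_0$ a sufficiently large constant.

**Algorithm 1.**

1. Form the empirical law $\widetilde F_j$ of the loads at each source level.
2. Select $\nu'$ with $d(G_{c_j},\widetilde F_j)\le\delta/2$ for all $j$. Take $\nu'=0$ if there is none.
3. Output $G_c([0,z])$.

### 3.2 Convergence Analysis

At a single frequency $t$, source $j$ determines $c_j\psi(t)$ only modulo $2\pi i$. A shift of $\psi(t)$ by $2\pi im$ is thus nearly invisible if every $c_jm$ is close to an integer. It affects the target unless $cm$ is also close to an integer. This motivates
$$\omega(\eta)=\sup\Big\{\frac{\|cm\|_{\mathbb Z}}{m}\ :\ m\in\{1,2,\dots\},\ \max_j\|c_jm\|_{\mathbb Z}\le\eta\Big\}.$$
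The first theorem shows that traffic profiles can realize these shifts, and that nothing else prevents polynomial transfer.

**Theorem 1.** *Under Condition 1, transfer is polynomial if and only if $\omega(\eta)=O(\eta^{\kappa})$ as $\eta\to0$, for some $\kappa>0$. When it is, Algorithm 1 has polynomially decaying error.*

**Theorem 2.** *Under Condition 1, for all large $H$, Algorithm 1 achieves*
$$\mathcal R(H)\le C\,\varepsilon_H\ln H. \tag{1}$$
*Suppose moreover that the $c_j$ are rational with least common denominator $M_0$, and that $cM_0\notin\mathbb Z$. Then, for all large $H$ and all $n\ge0$,*
$$\mathcal R(H,n)\ge\frac{\varepsilon_{H+n}}{C\sqrt{n+1}\,\ln^{8}(H+n)}. \tag{2}$$
*In particular, in this case*
$$\ln\mathcal R(H)=-\sqrt{\tfrac12\ln q\,\ln H}+O(\ln\ln H).$$

**Theorem 3.** *Under Condition 1, suppose that the number of calls is also recorded in each slot at level $1$. Then transfer is polynomial for every $c>0$.*

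*Proof.* The upper bounds of the three theorems are proved in Appendix B, using the lemmas of Appendix A. The lower bounds are proved in Appendix C. □

### 3.3 Complexity

Algorithm 1 establishes what is statistically possible, and we do not claim an efficient implementation of step 2. The exponents produced by the proofs of Theorems 1 and 3 are very small and are not claimed to be optimal.

## 4 Results and Discussion

### 4.1 Which Levels Transfer

The criterion is easy to evaluate in two cases.

- *Commensurable sources.* For $\eta<1/M_0$, the admissible $m$ are the multiples of $M_0$. Hence $\omega(\eta)=\|cM_0\|_{\mathbb Z}/M_0$. Transfer is polynomial exactly when $c$ is a multiple of the greatest common divisor $1/M_0$.
- *A source level that is irrational and not a Liouville number.* By definition, $\|c_jm\|_{\mathbb Z}\ge m^{-A}/C$ for some $A>0$. Hence $\omega(\eta)\le(C\eta)^{1/A}$, and transfer is polynomial for every target.

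If $c$ is a sum of source levels, repetitions allowed, adding source loads gives exact target samples and error $O(H^{-1/2})$. Table 2 lists examples.

**Table 2.** Worst-case error without target samples. Levels are in any common unit.

| Sources | Target | Error |
|---|---|---|
| $1$ | $10$, $20$ or $40$ | $O(H^{-1/2})$ |
| $1$ | $1.01$ | $\varepsilon_H$, up to logarithms |
| $2,3$ | $1$ | $O(H^{-\kappa})$ |
| $2,4,6$ | $5$ | $\varepsilon_H$, up to logarithms |
| $1,\sqrt2$ | any | $O(H^{-\kappa})$ |

The first row contains the unequal rate ratios tested in [1]. Under Condition 1, the bias caused by pooling at those ratios can be removed by storing loads and adding them in blocks.

### 4.2 The Value of a History

In the convergence bound of [1], each historical play is subtracted from the required exploration. Theorem 2 limits such savings when a configuration's feasibility is estimated from its own loads.

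**Corollary 1.** *Under the hypotheses of (2), the following hold as $\Delta\to0$.*

1. *The least $H$ with $\mathcal R(H)\le\Delta$ satisfies $\ln H=(2+o(1))\ln^2(1/\Delta)/\ln q$.*
2. *If $H\le\Delta^{-A}$ for a fixed $A>0$ and $\mathcal R(H,n)\le\Delta$, then $n\ge\Delta^{-2+o(1)}$.*

*Proof.* The error is nonincreasing in $H$, so the first claim follows by inverting (1) and (2). For the second, we may increase $H$ to $\lceil\Delta^{-A}\rceil$ and assume $n\le\Delta^{-2}$. Then $\varepsilon_{H+n}=\Delta^{o(1)}$, and (2) applies. □

Without any history, $O(\Delta^{-2})$ target slots suffice. A history of polynomial length therefore leaves this exponent unchanged.

### 4.3 Scope

The results are asymptotic for fixed levels, and their constants are not uniform in the levels. The hard profiles and thresholds depend on $H$. Those used for $\mathcal R(H)$ in Theorem 2 are atomic and have $\varepsilon_H^{-2}$ calls per slot on average, up to logarithms. The lower bounds cover any feedback computed from the loads, including the feasibility bit. Other reports can change the answer, as Theorem 3 shows.

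## 5 Conclusion

For independent Poisson loads with a common profile and bounded per-call contributions, polynomial worst-case transfer is characterized by one arithmetic condition on the traffic levels. When it fails for commensurable sources, the optimal error is $\varepsilon_H$ up to logarithms. Logging the number of calls restores polynomial transfer. The optimal polynomial exponents, efficient algorithms and dependent slots remain to be studied.

## Appendix A: Stability Lemmas

For a finite signed measure $V$, let $\|V\|$ be its total variation norm and $\|V\|_K=\sup_z|V((-\infty,z])|$. Products of measures denote convolutions, and $\mathbf 1$ is the unit mass at $0$. Thus $\|VW\|_K\le\|V\|_K\|W\|$. For a function $h$, put
$$\langle h\rangle=\sup_{T>0}\frac1{2T}\int_{-T}^T|h(t)|\,dt .$$
The *density* of a set means $\langle\cdot\rangle$ of its indicator. Write $f=\widehat F_1$, $g=\widehat G_1$, $\chi=\psi-\psi'$ and $D_\theta=F_\theta-G_\theta$. We repeatedly use
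$$|1-e^{-w}|\le\epsilon\le\tfrac12\quad\Longrightarrow\quad\operatorname{dist}(w,2\pi i\mathbb Z)\le2\epsilon. \tag{3}$$

**Lemma 1.** *If $F,G$ are sub-probability measures with $d(F,G)\le\delta$, then $\|F-G\|_K\le2\delta$ and $\langle|\widehat F-\widehat G|^2\rangle\le C\delta^2(\|F\|+\|G\|)$.*

*Proof.* Every interval satisfies $(F(I)-G(I))^2\le2\delta^2(F(I)+G(I))$, which gives the first claim. By Plancherel's identity,
$$\frac s{2\pi}\int|\widehat F-\widehat G|^2\Big(\frac{\sin(st/2)}{st/2}\Big)^2dt=\frac1s\int\big[(F-G)((x,x+s])\big]^2dx\le2\delta^2(\|F\|+\|G\|).$$
Take $s=1/T$ and restrict the first integral to $[-T,T]$. □

**Lemma 2.** *Suppose $d(F_1,G_1)\le\delta\le1/8$, and let $\lambda_*=\max(\|\nu\|,\|\nu'\|)>0$. Then the means of $F_1$ and $G_1$ differ by at most $6R\sqrt{\lambda_*}$, and $\|D_c\|_K\le C(\delta+\lambda_*^{-1/2})$.*

*Proof.* Both variances are at most $R^2\lambda_*$. If the means were further apart, Chebyshev's inequality would give $\|D_1\|_K\ge7/9$, contrary to Lemma 1. Each mean lies between the corresponding mass and $R$ times that mass. Hence both masses are at least $\lambda_*/(2R)$ once $\lambda_*$ is large, which we may assume.

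The Berry–Esseen inequality for Poisson sums [15] bounds the Kolmogorov distance from $F_\theta$ to the normal law with the same mean and variance by
$$C\,\theta\!\int x^3d\nu\Big/\Big(\theta\!\int x^2d\nu\Big)^{3/2}=O(\lambda_*^{-1/2}),\qquad\theta\in\{1,c\}.$$
The same holds for $G_\theta$. The two normal laws at level $1$ are therefore within $\epsilon=C(\delta+\lambda_*^{-1/2})$, and we may assume that $\epsilon$ is small.

Compare their distribution functions at the mean of one law and at one standard deviation above it. This shows that the standardized mean difference is $O(\epsilon)$ and the variance ratio is $1+O(\epsilon)$. Passing to level $c$ multiplies the former by $\sqrt c$ and preserves the latter. So the normal laws at level $c$ are also within $O(\epsilon)$. □

Fourier smallness alone does not control a distribution function near an atom. The next lemma shows that it does for convolution squares of bounded variation.

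**Lemma 3.** *Every finite signed measure satisfies $\|V^2\|_K\le C\langle\widehat V\rangle\,\|V\|$.*

*Proof.* Let $\varphi(y)=(1-|y|)_+$. Its Fourier transform is $O(1/(1+t^2))$, so for all $x$ and $s>0$,
$$\Big|\int\varphi\Big(\frac{y-x}s\Big)V(dy)\Big|\le C_1\langle\widehat V\rangle .$$
By homogeneity, assume $C_1\langle\widehat V\rangle=1$. Fix $z$, and let $V'$ be the image of $V$ under $y\mapsto z-y$. It satisfies the same bound, and
$$V^2((-\infty,z))=\iint 1_{\{y<y'\}}\,V(dy)V'(dy').$$
Since $(\varphi*\varphi)(\cdot-4)$ is supported on $[2,6]$, there is a constant $C_2>0$ with
$$\int_0^\infty\!\!\int\varphi\Big(\frac{y-x}s\Big)\varphi\Big(\frac{y'-x}s-4\Big)\frac{dx\,ds}{s^2}=C_2\,1_{\{y<y'\}}.$$
Put $I_{x,s}=(x-s,x+s]$ and $p(I)=1-\exp(-|V|(I)-|V'|(I))$. Fubini's theorem and $\min(1,a)\le2(1-e^{-a})$ give
$$|V^2((-\infty,z))|\le C\int_0^\infty\!\!\int p(I_{x,s})\,p(I_{x+4s,s})\,\frac{dx\,ds}{s^2}. \tag{4}$$
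For disjoint sets, $p(I\cup I')=p(I)+p(I')-p(I)p(I')$. Consequently,
$$p(I_{x,s})p(I_{x+4s,s})\le p(I_{x,s})+p(I_{x+2s,s})+p(I_{x+4s,s})-p(I_{x+2s,3s}).$$
Let $Z(s)=(2s)^{-1}\int p(I_{x,s})\,dx$, which lies in $[0,2\|V\|]$. On any compact range of $s$, the double integral in (4) is at most $6\int(Z(s)-Z(3s))\,ds/s$. This telescopes to at most $12\ln3\,\|V\|$. Closed half-lines follow by taking limits. □

**Lemma 4.** *Let $\lambda\ge1$, $0<\eta<1$, $\|\nu\|,\|\nu'\|\le\lambda$ and $d(F_1,G_1)\le\eta$. Let $c'=a/M\in[c/2,2c]$, with $a,M$ positive integers. Suppose that, outside a set of density at most $\eta$, every $t$ satisfies*
$$|f(t)|\le\eta\qquad\text{or}\qquad\operatorname{dist}(\chi(t),2\pi iM\mathbb Z)\le\eta. \tag{5}$$
*Then, with $C,\kappa$ depending only on $c$,*
$$\|D_c\|_K\le C(\lambda^2\eta)^\kappa+2\lambda|c-c'|.$$
*If the second alternative in (5) is replaced by $|\chi(t)|\le\eta$, the last term can be omitted.*

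*Proof. Step 1: we bound $F_3D_{c'}$.* Put $A=F_{1/M}$, $B=G_{1/M}$ and $U=A-B$, so that $\|U\|\le4\lambda/M$. Under the second alternative in (5), $|\widehat U(t)|\le2\eta/M$. Hence $\langle f\widehat U\rangle\le10\lambda\eta/M$, and Lemma 3 gives
$$\|(F_1U)^2\|_K\le C\lambda^2\eta/M^2 .$$
Factoring differences of powers twice gives $A^k-B^k=kA^{k-1}U-U^2W_k$, where $\|W_k\|\le k^2/2$. Use this with $k=a$ and $k=M$. The terms linear in $U$ cancel, leaving
$$F_3D_{c'}=c'F_{2+c'}D_1-(F_1U)^2\,(F_1W_a-c'F_{c'}W_M).$$
Therefore $\|F_3D_{c'}\|_K\le C\lambda^2\eta$.

*Step 2: we remove the factor $F_3$.* Put $b=c/400$ and fix an integer $k\ge1$. Let $Y$ be the convolution of $F_{b/k}$ with its reflection, so that $\widehat Y=|f|^{2b/k}$. Define
$$S=\sum_{j<k}\binom{2k}{j}Y^j(\mathbf 1-Y)^{2k-j}.$$
Then $\|S\|\le9^k$. Each term of the complementary sum contains $Y^k$, so $\mathbf 1-S=F_bW$ with $\|W\|\le9^k$.

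With $u=-\ln|f(t)|$, we have $0\le\widehat S\le1$ and $\widehat S\le4^k(1-\widehat Y)^k\le(8bu/k)^k$. Maximizing over $u$ gives
$$|f|^{c'/2}\,\widehat S\le\Big(\frac{16b}{ec'}\Big)^k\le18^{-k}.$$
By Lemma 1 and Jensen's inequality, it follows that $\langle|g|^{c'/2}\widehat S\rangle\le18^{-k}+C\eta^{\kappa_0}$, where $\kappa_0=\min(1,c/4)$. Applying Lemma 3 to $SF_{c'/2}$ and to $SG_{c'/2}$ yields
$$\|S^2D_{c'}\|_K\le C(2^{-k}+9^k\eta^{\kappa_0}).$$
Let $E_\theta=\|F_\theta D_{c'}\|_K\le1$, which is nonincreasing in $\theta\ge0$. Since $\mathbf 1=S^2+F_bW(\mathbf 1+S)$,
$$E_\theta\le C2^{-k}+C\,81^k(\eta^{\kappa_0}+E_{\theta+b}).$$
Optimizing $k$ gives $E_\theta\le C(\eta^{\kappa_0}+E_{\theta+b})^{1/8}$. After $\lceil3/b\rceil$ iterations, Step 1 gives $E_0\le C(\lambda^2\eta)^\kappa$.

Finally, changing the level from $c'$ to $c$ moves each distribution function by at most $\lambda|c-c'|$. For the last assertion, (5) then holds for every $M$, so we may let $c'\to c$. □

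## Appendix B: Proofs of the Upper Bounds

We use the relative Vapnik–Chervonenkis inequalities [16, Th. 5.1]. For a class of events with shatter coefficient $\mathsf S$, with probability at least $1-\beta$, the true and empirical probabilities of every event satisfy
$$|p-\tilde p|\le2\sqrt{\max(p,\tilde p)\,\big(\ln \mathsf S(2H)+\ln(8/\beta)\big)/H}.$$
Intervals have $\mathsf S(2H)\le(2H+1)^2$. Thus, with probability at least $1-1/H$, the true $\nu$ is admissible in Algorithm 1, and the selected $\nu'$ satisfies
$$d(F_{c_j},G_{c_j})\le\delta\quad\text{for all }j. \tag{6}$$
Admissibility is a Borel condition, since rational endpoints suffice in $d$. A universally measurable selection therefore exists. It remains to bound $\|D_c\|_K$ under (6), for large $H$.

### B.1 Sufficiency in Theorem 1

Let $\bar c=\max_jc_j$, and set
$$\eta=\delta^{1/(2\bar c+4)},\qquad\xi=\omega(\eta)+\eta,\qquad\lambda=\xi^{-1/4}.$$
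By hypothesis, $\xi$ decays as a power of $H$. If either mass exceeds $\lambda$, Lemma 2 gives $\|D_c\|_K\le C\xi^{1/8}$. Assume that neither does.

By Lemma 1, $|\widehat D_{c_j}(t)|\le\sqrt\delta$ for all $j$, outside a set of density $C\delta\le\eta$. If also $|f(t)|>\eta$, then $|1-e^{-c_j\chi(t)}|\le\eta^2$ for all $j$. By (3), there is an integer $k$ with
$$|\chi(t)-2\pi ik|\le2\eta^2,\qquad|k|\le\lambda,\qquad\max_j\|c_jk\|_{\mathbb Z}\le\eta .$$
The bound on $k$ follows from $|\operatorname{Im}\chi|\le2\lambda$.

For each nonzero $k$ that arises, some fraction with denominator $|k|$ is within $\omega(\eta)$ of $c$. Distinct fractions with denominators at most $\lambda$ differ by at least $\lambda^{-2}>2\xi$. So all these fractions equal one reduced fraction $a/M$, and $M$ divides every $k$. If no nonzero $k$ arises, choose any fraction within $\xi$ of $c$. Lemma 4 now gives $\|D_c\|_K\le C\xi^{\kappa/2}+2\xi^{3/4}$. □

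### B.2 Proof of (1)

Let $\ell_0=\sqrt{\ln H/(2\ln q)}$, so that $\varepsilon_H=q^{-\ell_0}$ and $\delta=O(\ell_0q^{-\ell_0^2})$. With $\kappa$ from Lemma 4, set $A=4+1/\kappa$ and
$$\eta=q^{-A\ell_0},\qquad\ell=\lfloor\ell_0-7A-1\rfloor,\qquad\lambda=q^{2\ell}/\ell^4,\qquad r=3q^{-\ell}.$$
If either mass exceeds $\lambda$, Lemma 2 gives (1). Assume that neither does. Since $(\lambda^2\eta)^\kappa\le\varepsilon_H$, it suffices by Lemma 4 to show that $|f(t)|>\eta$ implies $|\chi(t)|\le\eta$ outside a set of density $\eta$.

*Exceptional frequencies.* For $|t|\le t_0=\eta/(2R\lambda)$, the bound $|\chi(t)|\le\eta$ is immediate. Discard the $t$ with $|t|>t_0$ for which $|(f-g)(t+kr)|>\delta\eta^{-2}$ for some integer $|k|\le\ell$. As $\ell r\le1$, Lemma 1 bounds their measure in $[-T,T]$ by $C\ell(T+1)\eta^4$. There are none when $T\le t_0$, so their density is at most $C\ell\eta^4/t_0\le\eta$. Fix a remaining $t$ with $|t|>t_0$ and $|f(t)|>\eta$.

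*Nearby frequencies have the same phase shift.* Define
$$u(s)=-\ln|f(s)g(s)|=\tfrac12\int|e^{isx}-1|^2\,(\nu+\nu')(dx).$$
The function $\sqrt u$ is subadditive, $u(r)=O(\ell^{-4})$, and $u(kr)\le1$ for $|k|\le\ell$. Also $|g(t)|\ge\eta/2$. Hence $u(t+kr)\le2\ln(2/\eta^2)+2=O(\ell)$ and $|f(t+kr)|\ge\eta^5$. By (3), there are integers $n_k$ with
$$\chi(t+kr)=2\pi in_k+O(\delta\eta^{-7}),\qquad|k|\le\ell. \tag{7}$$
The bound on the means in Lemma 2 gives $|\chi(r)|\le6Rr\sqrt\lambda+R^2r^2\lambda=o(1)$. Moreover,
$$\chi(s+r)-\chi(s)-\chi(r)=\int(e^{isx}-1)(e^{irx}-1)\,(\nu-\nu')(dx).$$
At $s=t+kr$, the right side has modulus at most $2\sqrt{u(s)u(r)}=o(1)$. So all $n_k$ equal $n_0$.

*The shift is zero.* Let $T_\ell$ be the Chebyshev polynomial, and put
$$p(y)=T_\ell\Big(\frac{R+1-2y}{R-1}\Big)\Big/T_\ell\Big(\frac{R+1}{R-1}\Big).$$
The denominator equals $(q^\ell+q^{-\ell})/2$. Thus $p(0)=1$ and $|p|\le2q^{-\ell}$ on $[1,R]$. All roots lie in $[1,R]$, so $|p(y)|\le(1+|y|)^\ell$ everywhere. Consider the real trigonometric polynomial
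$$Q(x)=p\Big(\frac{\sin rx}{\sin r}\Big)=\sum_{|k|\le\ell}b_ke^{ikrx}.$$
It satisfies $\sum_kb_k=1$ and $|b_k|\le\sup|Q|\le q^{\ell^2}$. For $x\in[1,R]$, the argument of $p$ lies in $[1,R]$, so $|Q(x)|\le2q^{-\ell}$. By the Cauchy–Schwarz inequality,
$$\Big|\operatorname{Im}\sum_kb_k\chi(t+kr)\Big|=\Big|\int\sin(tx)\,Q(x)\,(\nu-\nu')(dx)\Big|\le4q^{-\ell}\sqrt{\lambda u(t)}=o(1).$$
By (7), the sum equals $2\pi in_0+O(\ell q^{\ell^2}\delta\eta^{-7})$. This error is $o(1)$, because $\ell^2\le\ell_0^2-(7A+1)\ell_0$. Therefore $n_0=0$, and (7) gives $|\chi(t)|\le\eta$. □

### B.3 Proof of Theorem 3

Use only level $1$, and include in $d$ the events $\{\text{count}=k,\ \text{load}\in I\}$. The shatter coefficient remains polynomial, so (6) holds for this larger class. Take $\eta=\delta^{1/6}$ and $\lambda=\eta^{-1/4}$. By Lemma 2, we may assume that both masses are at most $\lambda$.

The joint characteristic function of load and count is $f(t,s)=\exp(e^{is}\widehat\nu(t)-\|\nu\|)$, and $g(t,s)$ is defined likewise. The probabilities $p_k$ of either count satisfy
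$$\sum_k\sqrt{p_k}\le C\Big(\sum_k(1+k)^2p_k\Big)^{1/2}\le C\lambda.$$
Applying Lemma 1 for each value of the count and summing gives $\langle f(\cdot,s)-g(\cdot,s)\rangle\le C\lambda\delta$ for every $s$. Outside a set of density $\eta$, this difference is therefore at most $\eta^3$ at both $s=0$ and $s=1/\lambda$.

Suppose also that $|f(t)|>\eta$, so that $|f(t,1/\lambda)|\ge\eta/e$. By (3), both
$$\chi(t)\qquad\text{and}\qquad\chi(t)+(e^{i/\lambda}-1)(\widehat\nu-\widehat{\nu'})(t)$$
are within $O(\eta^2)$ of $2\pi i\mathbb Z$. Their difference has modulus at most $2$, so it is $O(\eta^2)$. Thus $\operatorname{Im}\chi(t)=\operatorname{Im}(\widehat\nu-\widehat{\nu'})(t)=O(\lambda\eta^2)=o(1)$, which forces $|\chi(t)|\le\eta$. Lemma 4 gives $\|D_c\|_K\le C\eta^{\kappa/2}$. □

## Appendix C: Proofs of the Lower Bounds

**Proposition 1.** *Assume Condition 1, with $H\ge1$ and $N=H+n$ sufficiently large. Suppose that an integer $1\le m\le N$ satisfies*
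$$\max_j\|c_jm\|_{\mathbb Z}\le N^{-1/2},\qquad\|cm\|_{\mathbb Z}\ge\frac1{\ln N}\sqrt{\frac{n+1}N}.$$
*Then*
$$\mathcal R(H,n)\ge\frac{\|cm\|_{\mathbb Z}}m\cdot\frac{\varepsilon_N}{C\sqrt{n+1}\,\ln^8N}.$$

Taking $m=M_0$ proves (2). For necessity in Theorem 1, take $n=0$. If $\omega(H^{-1/2})\ge2H^{-1/2}$, any $m$ attaining at least half of this supremum satisfies the hypotheses. Hence
$$\omega(H^{-1/2})\le2H^{-1/2}+C\,\mathcal R(H)\,\varepsilon_H^{-1}\ln^8H .$$
Since $\varepsilon_H^{-1}=H^{o(1)}$ and $\omega$ is monotone, polynomial transfer implies the criterion.

*Proof of Proposition 1.* Put $\ell=\lceil\sqrt{\ln N/(2\ln q)}\,\rceil+3$ and $\delta_0=N^{-1/2}q^{-\ell}$. Then $\ln N\asymp\ell^2$, $q^{-\ell}\asymp\varepsilon_N$ and $q^{-\ell(\ell-2)}\le\delta_0$. All estimates below are uniform in $m$ and $n$.

*Step 1: interpolation weights.* Let $\mathcal X=\{\ell^4+1,\dots,\lfloor R\ell^4\rfloor-1\}$. There are weights $w_x$ on $\mathcal X$ with
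$$\sum_xw_xx^k=1_{\{k=0\}}\quad(0\le k\le\ell),\qquad\sum_x|w_x|\le q^\ell .$$
To obtain them, take the Lagrange weights for evaluation at $0$ from the $\ell+1$ Chebyshev extrema of $[\ell^4,R\ell^4]$. Their signs alternate, so their absolute values sum to $(q^\ell+q^{-\ell})/2$. The nodes are at least $\ell^2/C$ apart. Moving each by at most $2$, into $\mathcal X$, changes each weight by a factor $(1+O(\ell^{-2}))^\ell=1+o(1)$.

On $\{-\ell,\dots,\ell\}$, take the central difference weights
$$\beta_0=0,\qquad\beta_y=\frac{(-1)^{y-1}(\ell!)^2}{y\,(\ell-y)!\,(\ell+y)!}.$$
They are the derivatives at $0$ of the Lagrange basis on these points. Thus $\sum_y\beta_yy^k=1_{\{k=1\}}$ for $0\le k\le2\ell$, and $|\beta_y|\le1$.

*Step 2: the two profiles.* Calls have types $(x,y)\in\mathcal X\times\{-\ell,\dots,\ell\}$, of which there are $O(\ell^5)$. With sums over all types, set
$$\lambda_0=(m\ell^8q^\ell)^2,\qquad\sigma_1^2=\lambda_0\sum x^2\asymp\lambda_0\ell^{13},\qquad\sigma_2^2=\lambda_0\sum y^2\asymp\lambda_0\ell^7,$$
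$$P=\Big\lceil\pi\sigma_2\sqrt{2c/\ln(\ell\sqrt{n+1})}\Big\rceil,\qquad\alpha=e^{-2\pi^2c\sigma_2^2/P^2}=\frac{1+o(1)}{\ell\sqrt{n+1}} .$$
Note that $\sigma_2/(C\ell)\le P\le\sigma_2$. A call of type $(x,y)$ has load $(Px+y)/(P\ell^4)\in[1,R]$. We multiply all loads by $P\ell^4$, which makes them integers. The intensities of the types are
$$\nu(x,y)=\lambda_0,\qquad\nu'(x,y)=\lambda_0+m\,w_x\big(P\beta_y-1_{\{y=0\}}/x\big).$$
The perturbation is at most $mq^\ell(P+1)=o(\lambda_0)$ in absolute value, so $\nu'(x,y)\ge\lambda_0/2$.

Let $\Psi(\zeta_1,\zeta_2)=\sum\nu(x,y)(e^{\zeta_1x+\zeta_2y}-1)$, and define $\Psi'$ likewise. Put $\mu_1=\lambda_0\sum x$ and $\varrho=\ell^3/\sqrt{\lambda_0}$. For $|\zeta_1|,|\zeta_2|\le3\varrho$, we have $|\zeta_1x+\zeta_2y|\le1/(mq^\ell)$. Taylor expansion and Step 1 give
$$\Psi=\mu_1\zeta_1+\tfrac12\sigma_1^2\zeta_1^2+\tfrac12\sigma_2^2\zeta_2^2+o(1), \tag{8}$$
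$$\Psi'-\Psi=m(P\zeta_2-\zeta_1)+O(\delta_0). \tag{9}$$
The remainder in (8) is $O(\ell^{21}/(mq^\ell))$. In (9), all terms of degree $2$ to $\ell$ vanish, and the remainder is $O(\ell^{21}(mq^\ell)^{1-\ell})$.

At level $\theta$, the log moment generating function of the load is $\theta\Psi(P\zeta,\zeta)$, or $\theta\Psi'(P\zeta,\zeta)$. Both profiles therefore give mean $\theta\mu$ and variance $\theta\sigma^2$, where $\mu=P\mu_1$ and $\sigma^2=P^2\sigma_1^2+\sigma_2^2$.

*Step 3: point probabilities.* Let $\theta\in\{c_1,\dots,c_J,c\}$. Call an integer $k$ central if $|k-\theta\mu|\le\ell^2\sigma$. By Bernstein's inequality, the other integers have total probability at most $2e^{-\ell^4/C}=o(1/N)$ under either profile.

For central $k$, put $\tau=(k-\theta\mu)/(\theta\sigma^2)$, so that $|P\tau|\le\varrho$. Let
$$\gamma_\theta(k)=(2\pi\theta\sigma^2)^{-1/2}e^{-\theta\sigma^2\tau^2/2}.$$
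Fourier inversion along $\zeta=\tau+it$, over one period in $t$, gives
$$F_\theta\{k\}=\frac1{2\pi}\int e^{\theta\Psi(P\zeta,\zeta)-\zeta k}\,dt,$$
and likewise for $G_\theta$. Write $t=2\pi j/P+v$, with $-P/2<j\le P/2$ and $|v|\le\pi/P$. The *major arcs* are given by $|Pv|\le\varrho$ and $|2\pi j/P|\le\varrho$. They include $j=0,\pm1$.

Off the major arcs, $t$ or $Pt$ is at distance at least $\varrho/2$ from $2\pi\mathbb Z$. The three types $(x,0)$, $(x,1)$ and $(x+1,0)$ have tilted intensities at least $\lambda_0/4$ under either profile. They lower the real part of the exponent, relative to $t=0$, by at least $\lambda_0\varrho^2/C=\ell^6/C$, and no type raises it. Since $\sigma/\delta_0=e^{O(\ell^2)}$, this region contributes $O(\delta_0\gamma_\theta(k))$.

On major arc $j$, periodicity in the first argument lets us use
$$\zeta_1=P(\tau+iv),\qquad\zeta_2=\tau+iv+2\pi ij/P.$$
By (8), the exponent equals
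$$-\tfrac12\theta\sigma^2(\tau^2+v^2)-2\pi^2\theta\sigma_2^2j^2/P^2-2\pi ijk/P+o(1).$$
Here the omitted cross term is $O(\sigma_2^2\varrho^2/P)=o(1)$. Since $\sigma\varrho/P\to\infty$, the arc contributes
$$\gamma_\theta(k)\,\alpha^{\theta j^2/c}\big(e^{-2\pi ijk/P}+o(1)\big),$$
and the integral of the modulus is $O(\gamma_\theta(k)\alpha^{\theta j^2/c})$.

On this arc, $P\zeta_2-\zeta_1=2\pi ij$. By (9), replacing $\nu$ by $\nu'$ multiplies the integrand by $e^{2\pi i\theta mj}(1+O(\delta_0))$. Summing over the arcs gives $F_\theta\{k\}=(1+o(1))\gamma_\theta(k)$ and
$$\frac{G_\theta\{k\}-F_\theta\{k\}}{\gamma_\theta(k)}=\sum_{j\ne0}(e^{2\pi i\theta mj}-1)\,\alpha^{\theta j^2/c}\big(e^{-2\pi ijk/P}+o(1)\big)+O(\delta_0). \tag{10}$$
The error terms are uniform in $j$ and in central $k$.

*Step 4: the profiles are indistinguishable.* The right side of (10) is $O(\|\theta m\|_{\mathbb Z}\,\alpha^{\theta/c}+\delta_0)$. The squared Hellinger distance between $F_\theta$ and $G_\theta$ is therefore $o(1/N)$ at each source level and $o(1/(n+1))$ at the target level. By independence, the total variation distance between the two laws of the whole data set tends to $0$.

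*Step 5: their feasibility probabilities differ.* The second hypothesis gives $\delta_0=o(\alpha\|cm\|_{\mathbb Z})$. At $\theta=c$, the terms $j=\pm1$ thus dominate (10). For some phase $\phi$,
$$G_c\{k\}-F_c\{k\}=\gamma_c(k)\,\alpha\,|e^{2\pi icm}-1|\,\big(2\cos(2\pi k/P-\phi)+o(1)\big).$$
Choose $\lfloor P/4\rfloor$ consecutive integers within $2P$ of $c\mu$ on which the cosine is at least $1/2$. On them $\gamma_c(k)\asymp1/\sigma\asymp1/(P\sigma_1)$. The two probabilities of this interval differ by at least
$$\frac{\alpha\|cm\|_{\mathbb Z}}{C\sigma_1}\ \ge\ \frac{\|cm\|_{\mathbb Z}\,q^{-\ell}}{C\,m\,\ell^{16}\sqrt{n+1}} .$$
At one end of the interval, the distribution functions differ by at least half as much. Take that end, in the original unit of load, as the threshold $z$.

Any estimator's two expected errors sum to at least this difference times one minus the total variation distance between the laws of the data. Step 4 completes the proof. □
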